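# The Order of Magnitude of Poisson and Empirical Processes on Convex Sets and Lower Layers for an Arbitrary Distribution

Claude

*Autonomous unpublished manuscript*

For an arbitrary distribution on $\mathbb R^d$ we determine the exact order of the moments of the supremum of the standardized Poisson process over the closed convex sets, and over the closed lower layers. The same order holds for one plus the supremum of the empirical process. It is the sum of a Gaussian term and a term given by a geometric width function. The constants depend only on the order of the moment and, for convex sets, on $d$. We deduce that, for every distribution, each of the two classes is a Donsker class if and only if it is pregaussian. For nonatomic distributions whose width function grows like a positive power other than the square root, we also obtain the exact order of the moments of the modulus of continuity.

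*AMS subject classifications:* Primary 60F17; Secondary 60D05, 60G55, 62G30.

*Keywords and phrases:* Poisson and empirical processes, convex sets, lower layers, modulus of continuity, Donsker class, containers.

## 1. Introduction and Main Results

Einmahl and Ruymgaart [9] found the exact order of the moments of the modulus of continuity of Poisson and empirical processes indexed by orthants. For distributions with uniform marginals, this order depends on neither the dimension nor the distribution. They observe that the two facts belong together, because a singular distribution can lower the actual dimension of a process. For lower layers, which are unions of orthants, and for convex sets, the order does depend on the dimension. It must therefore depend on the distribution too, and the question is how.

The law of large numbers for these classes is well understood; see Ranga Rao [20], Steele [23], and Elker, Pollard, and Stute [10]. Rates and central limit theorems are known for special distributions. Bounded densities on bounded sets are treated in Stute [24], Bolthausen [4], and Dudley [7], and log-concave densities in Kur, Dagan, and Rakhlin [15]. Han [12] gives two-sided bounds for classes whose entropy is already known, as it is for convex sets under Lebesgue measure (Bronshtein [5]). Giné and Zinn [11] and Talagrand [25] showed that a suitably measurable class of sets is Donsker if and only if it is pregaussian and cuts $\exp(o_P(n^{1/2}))$ subsets from the sample.

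Here we obtain the exact order of the supremum with no assumption on the distribution. We also show that, for our two classes, the second condition in this Donsker criterion follows from the first. The results are stated below, proved in Section 2, and illustrated in Section 3.

Let $X_1,X_2,\ldots$ be i.i.d. with law $\mu$ on $\mathbb R^d$, let $\mu_n$ be the empirical measure, and let $N_n$ be a Poisson process with intensity $n\mu$. Put
$$U_n=n^{1/2}(\mu_n-\mu),\qquad Z_n=n^{-1/2}(N_n-n\mu). \tag{1.1}$$
We treat two cases together.

**(C)** $\mathscr C$ is the class of closed convex sets, and $\mathscr H$ is the class of closed half-spaces.

**(L)** $\mathscr C$ is the class of closed lower layers, that is, closed sets $A$ such that $y\le x\in A$ implies $y\in A$ in the coordinatewise order. Here $\mathscr H$ is the class of orthants $\{y:y\ge a\}$.

For a set function $G$ and $m\in\mathbb N$, write
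$$\|G\|=\sup_{A\in\mathscr C}|G(A)|,\qquad M(G;m)=\sup_{\substack{A,A'\in\mathscr C\\ \mu(A\triangle A')<1/m}}|G(A)-G(A')|. \tag{1.2}$$

For a finite measure $\nu$ with total mass $|\nu|$, the depth of a point $x$ is
$$D_\nu(x)=\inf\{\nu(H):x\in H\in\mathscr H\}.$$
Call $\nu$ *thin* if $D_\nu\le1$ holds $\nu$-a.e. A thin measure of large mass is nearly in convex position in case (C), and is nearly carried by an antichain in case (L). The *width function* of $\mu$ is
$$W(\lambda)=\sup\{|\nu|:\nu\le\lambda\mu,\ \nu\text{ thin}\},\qquad\lambda\ge1. \tag{1.3}$$
It is nondecreasing, $W(1)=1$, and $W(a\lambda)\le aW(\lambda)$ for $a\ge1$.

The set of points of small depth is the wet part of Bárány and Larman [3]. It has been used to study the convex hull of a sample from a general distribution in [2, 19]. In (1.3) its mass is maximized over all measures below $\lambda\mu$.

Finally, let $B$ be Gaussian white noise with $EB(A)B(A')=\mu(A\cap A')$. With $\mathscr A$ ranging over the nonempty finite subclasses of $\mathscr C$, put
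$$\Gamma_n=\sup_{\mathscr A}\Big\{E\max_{A\in\mathscr A}|B(A)|-\frac{\log\#\mathscr A}{\sqrt n}\Big\},\qquad R_n=\Gamma_n+\frac{W(n)}{\sqrt n}. \tag{1.4}$$

**THEOREM 1.1.** *Let $p\in\mathbb N$. There are numbers $0<C_1\le C_2<\infty$, depending only on $p$ and $d$ in case* (C) *and only on $p$ in case* (L), *such that for every $\mu$ and every $n\in\mathbb N$*
$$C_1R_n^p\le E\|Z_n\|^p\le C_2R_n^p. \tag{1.5}$$
*These bounds also hold for $E(1+\|U_n\|)^p$. Moreover,*
$$C_1\max_{1\le l\le n}\frac{W(l)}{\sqrt l}\le R_n\le C_2\sum_{j\ge0:\,2^j\le n}\frac{W(2^j)}{2^{j/2}}. \tag{1.6}$$

Thus $W$ alone determines the order within a factor $\log(2n)$, and determines it exactly when the sum in (1.6) is comparable to its largest term. In particular, for every $\mu$ and $0<\beta<\frac12$,
$$E\|\mu_n-\mu\|=O(n^{-\beta})\quad\text{if and only if}\quad W(n)=O(n^{1-\beta}).$$

Recall that $\mathscr C$ is *pregaussian* if $B$, or equivalently its bridge, has a version whose paths on $\mathscr C$ are bounded and uniformly continuous for the distance $\mu(A\triangle A')$. It is a *Donsker class* if, in addition, $U_n$ converges weakly to this bridge in $\ell^\infty(\mathscr C)$.

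**THEOREM 1.2.** *For every $\mu$, the class $\mathscr C$ is a Donsker class if and only if it is pregaussian. For this it is necessary that $W(n)=o(n^{1/2})$, and sufficient that $\sum_j2^{-j/2}W(2^j)<\infty$.*

We write $\asymp$ when a ratio is bounded away from $0$ and $\infty$.

**THEOREM 1.3.** *Let $\mu$ be nonatomic with $W(\lambda)\asymp\lambda^\alpha$, where $0<\alpha\le1$ and $\alpha\ne\frac12$. For each $p\in\mathbb N$, uniformly in $m,n\in\mathbb N$,*
$$EM^p(Z_n;m)\asymp\begin{cases}\big(n\wedge m^{1/(1-\alpha)}\big)^{(\alpha-1/2)p},&\alpha<\frac12,\\[2pt] n^{(\alpha-1/2)p},&\alpha>\frac12.\end{cases} \tag{1.7}$$
*The moments $EM^p(U_n;m)$ have the same order.*

## 2. Proof of the Theorems

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ in case (C) and are absolute in case (L). In the proof of Theorem 1.3 they may also depend on $\mu$.

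Let $\mathscr C_0$ consist of the complements of finite unions of interiors of members of $\mathscr H$ with rational parameters. This countable class is dense in $\mathscr C$ for every finite measure. Suprema of $Z_n$ and $U_n$ may therefore be taken over $\mathscr C_0$. Expected suprema of Gaussian processes are understood as suprema over finite subclasses.

A *configuration* is a finite collection of labelled points, whose locations may coincide. Its *hull* $[T]$ is the smallest member of $\mathscr C$ containing it. In both cases,
$$x\in[T]\iff\text{every }H\in\mathscr H\text{ containing }x\text{ meets }T. \tag{2.1}$$
A configuration is *free* if none of its points lies in the hull of the others. It is *$t$-thin* if each of its points lies in some $H\in\mathscr H$ that contains at most $t$ of its points. We write $\Pi_\nu$ for a Poisson process with intensity $\nu$.

### Counting Free Configurations

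The main step is to bound the number of free subsets of a sample in terms of $W$. We use the idea of the container method of Balogh, Morris, and Samotij [1] and Saxton and Thomason [21]; see [18] for its application to antichains. The version needed here is proved in full.

**LEMMA 2.1.** *There is an integer $s$, depending only on $d$ in case* (C) *and equal to $1$ in case* (L), *with the following property. Suppose that every $H\in\mathscr H$ containing $x$ contains at least $t>0$ points of a configuration $Y$. Then there are $S_1,\ldots,S_s\subset Y$, each with $\lceil t/s\rceil$ points, such that $x\in[T]$ whenever $T$ meets every $S_i$.*

*Proof.* By (2.1), it suffices that every $H$ containing $x$ includes some $S_i$. In case (L), choose $S_1$ among the points $y\ge x$.

In case (C), put $u=\lceil t/(d+1)\rceil$. The point $x$ stays in the hull of $Y$ when fewer than $t$ points are deleted. Repeated use of Carathéodory's theorem therefore gives $u$ disjoint subsets of $Y$, each with at most $d+1$ points and with $x$ in its hull. Their union $S$ has at most $(d+1)u$ points, and every $H$ containing $x$ contains at least $u$ of them.

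We now use the sampling argument of Clarkson [6]. Consider the sets
$$\{y:\min_i\ell_i(y)<0<\max_i\ell_i(y)\},\qquad\ell_0,\ldots,\ell_d\text{ affine}. \tag{2.2}$$
They form a VC class. By the $\varepsilon$-net theorem [13], there is a set $Q$, of size bounded in terms of $d$, that meets every set (2.2) containing more than $\#S/(2d+2)$ points of $S$. Add $d+1$ affinely independent points to $Q$.

Given $H$ containing $x$, choose an affine function $\ell$ with no zeros on $S\cup Q$ such that $H\cap S=\{\ell>0\}\cap S$. The affine functions $\ell'$ with $\ell'\ell\ge0$ on $Q$ form a pointed polyhedral cone. Hence $\ell=\ell_0+\cdots+\ell_d$, where each $\ell_i$ lies on an extreme ray of this cone.

The corresponding set (2.2) misses $Q$, so it contains at most $u/2$ points of $S$. It follows that
$$\{y\in S:\min_i\ell_i(y)\ge0\}$$
is contained in $H$ and has at least $u/2\ge t/(2d+2)$ points. As $H$ varies, the number of cones and rays, and hence of these subsets, is at most some $s_0(d)$. Take $s=\max(s_0,2d+2)$, and shrink and repeat the subsets as necessary. ∎

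**LEMMA 2.2.** *Let $Y$ have $a$ points, and suppose that no subset with at least $a/2$ points is $t$-thin. Put $\theta=1-1/(32s)$. One can assign to every $T\subset Y$ a set $Y(T)\subset Y$ with at most $\theta a$ points, so that every free $I\subset Y$ has a subset $T$ satisfying*
$$\#T\le16s^2a/t,\qquad I\setminus T\subset Y(T). \tag{2.3}$$

*Proof.* Put $b=\lceil t/s\rceil$. We first select $\lceil a/4\rceil$ distinct points $x\in Y$, called centres, with sets $S_{x,1},\ldots,S_{x,s}$ as in Lemma 2.1. The *load* of a point $y$ is the number of pairs $(x,i)$ with $y\in S_{x,i}$.

While there are fewer than $a/4$ centres, fewer than $a/4$ points have load at least $sb$. Delete these points and the centres. More than $a/2$ points remain, so they are not $t$-thin. Applying Lemma 2.1 within the remaining configuration gives a new centre and its sets. At the end, every load is at most $2sb$.

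For $T\subset Y$, call $(x,i)$ *unhit* if $T\cap S_{x,i}=\varnothing$. Let $Y_1$ be the set of centres with no unhit pair. Let $Y_2$ be the set of points that lie in $S_{x,i}$ for at least $b/16$ unhit pairs. Define $Y(T)=Y\setminus(Y_1\cup Y_2)$.

If $\#Y_1<a/8$, there are at least $a/8$ unhit pairs. Counting their incidences with points gives
$$ab/8\le ab/16+2sb\,\#Y_2,$$
so $\#Y_2\ge a/(32s)$. Thus $\#Y(T)\le\theta a$ in either case.

Given a free $I$, start with $T=\varnothing$. As long as $I$ meets the current set $Y_2$, add one point of $I\cap Y_2$ to $T$. Each step removes at least $b/16$ unhit pairs, and initially there are at most $sa$. This proves the bound on $\#T$. At termination $I$ misses $Y_2$. Also $Y_1\subset[T]$, so $I\setminus T$ misses $Y_1$ because $I$ is free. ∎

To pass between configurations and measures, let $f_k(x,y_1,\ldots,y_k)$ be the indicator of $x\notin[\{y_1,\ldots,y_k\}]$, and put
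$$v(\nu)=\int P(x\notin[\Pi_\nu])\,\nu(dx)=e^{-|\nu|}\sum_{k\ge0}\frac1{k!}\int f_k\,d\nu^{k+1}. \tag{2.4}$$
By Mecke's formula, $v(\nu)$ is the expected number of points of $\Pi_\nu$ that lie outside the hull of the others.

**LEMMA 2.3.** *If $\nu$ is thin, then $v(\nu)\ge|\nu|/e$. If $\nu\le\lambda\mu$, then $v(\nu)\le CW(\lambda)$.*

*Proof.* We claim that
$$e^{-D_\nu(x)}\le P(x\notin[\Pi_\nu])\le s\,e^{-D_\nu(x)/s}; \tag{2.5}$$
related bounds appear in [14, 19]. The left inequality follows from (2.1) and proves the first assertion.

If $\nu$ is a multiple of the counting measure of a configuration, the right inequality follows from Lemma 2.1. In general, apply it to $|\nu|$ times the empirical measure of a sample from $\nu/|\nu|$, and let the sample size tend to infinity. The depths converge a.s. because $\mathscr H$ is a VC class. The probabilities converge a.s. by the strong law for bounded V-statistics.

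For $k\ge1$, the restriction of $\nu/k$ to $\{D_\nu\le k\}$ is thin. Hence $\nu\{D_\nu\le k\}\le kW(\lambda)$, and (2.5) gives
$$v(\nu)\le\sum_{k\ge1}s\,e^{-(k-1)/s}\,kW(\lambda)\le CW(\lambda).\qquad∎$$

Define
$$h_J=\sum_{j=0}^J(J-j+1)W(2^j), \tag{2.6}$$
and note that $1\le h_J\le h_{J+1}\le4h_J$.

**PROPOSITION 2.4.** *Let $\Lambda(\lambda)$ be the expected number of free subsets of $\Pi_{\lambda\mu}$. Then $\log\Lambda(2^J)\le Ch_J$ for every integer $J\ge0$.*

*Proof.* We first replace $\mu$ by a large configuration. Choose bounded continuous functions $g_{ki}$ with $\int|f_k-g_{ki}|\,d\mu^{k+1}<1/i$. Fix a realization of $X_1,X_2,\ldots$ for which $\mu_L\to\mu$ weakly as $L\to\infty$. We may also require the strong law to hold for all the kernels $|f_k-g_{ki}|$ and for the indicators of free $k$-tuples.

Put $Y_L=\{X_1,\ldots,X_L\}$ and $\pi=2^J/L$. Since
$$\Lambda(\lambda)=\sum_{k\ge0}\frac{\lambda^k}{k!}P(\{X_1,\ldots,X_k\}\text{ is free}),$$
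Fatou's lemma gives
$$\Lambda(2^J)\le\liminf_{L\to\infty}\sum_{I\subset Y_L\text{ free}}\pi^{\#I}. \tag{2.7}$$

Fix $l\ge1$, and let $\nu_L$ give mass $l/L$ to each point of a largest $(L/l)$-thin subset of $Y_L$. Then $\nu_L$ is thin and $\nu_L\le l\mu_L$. Every subsequence has a further subsequence converging weakly to some $\nu\le l\mu$. Approximation of $f_k$ by $g_{ki}$ in (2.4) shows that $v(\nu_L)\to v(\nu)$ along it. Lemma 2.3 therefore gives $\limsup|\nu_L|\le CW(l)$.

Consequently there is a constant $C_0\ge1$ with the following property. Set
$$t_j=L2^{-j},\qquad a_j=2C_0t_jW(2^j),\qquad0\le j\le J.$$
For all large $L$, every $t_j$-thin subset of $Y_L$ has fewer than $a_j/2$ points. Note that $a_0\ge L$ and $a_{j-1}\le2a_j$.

Let $\zeta(a)$ be the maximum of $\sum_{I\subset Y\text{ free}}\pi^{\#I}$ over all $Y\subset Y_L$ with $\#Y\le a$. If $a_j<\#Y\le2a_j$, Lemma 2.2 applies with $t=t_j$ and gives $\#T\le k$, where $k=64s^2C_0W(2^j)$. With $u=\pi t_j=2^{J-j}\ge1$,
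$$\sum_{T\subset Y,\ \#T\le k}\pi^{\#T}\le\sum_{i\le k}\frac{(2a_j\pi)^i}{i!}\le u^ke^{2a_j\pi/u}\le e^{C(J-j+1)W(2^j)}.$$
Split each free $I$ into $T$ and the free set $I\setminus T\subset Y(T)$. This gives
$$\zeta(a)\le e^{C(J-j+1)W(2^j)}\,\zeta(\max(\theta a,a_j)),\qquad a\le2a_j.$$
A bounded number of iterations yields
$$\zeta(a_{j-1})\le e^{C(J-j+1)W(2^j)}\zeta(a_j).$$
Finally, $\zeta(a_J)\le e^{\pi a_J}=e^{2C_0W(2^J)}$. Multiplying these inequalities and using (2.7) completes the proof. ∎

### Proof for the Poisson Process

We first treat $p=1$. Higher moments are considered at the end of the section.

For a finite class $\mathscr F$ of functions bounded by $1$ in absolute value, put
$$z=E\max_{\mathscr F}|Z_n(f)|,\qquad g=E\max_{\mathscr F}|B(f)|,\qquad k=\log(2\#\mathscr F).$$
For $|u|\le\sqrt n$ we have $Ee^{uZ_n(f)}\le\exp(u^2\int f^2d\mu)$, and the same holds for $B$. Hence, even if $\mu$ is only a finite measure,
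$$\max(z,g)\le2\Big(k\max_{\mathscr F}\int f^2d\mu\Big)^{1/2}+\frac k{\sqrt n}. \tag{2.8}$$

**LEMMA 2.5.** *We have $z\le C(g+kn^{-1/2})$ and $g\le C(z+kn^{-1/2})$.*

*Proof.* Replace $\mathscr F$ by $\mathscr F\cup(-\mathscr F)$. We use three results from Talagrand [26, Chaps. 2 and 5], in terms of his functionals $\gamma_1,\gamma_2$.

First, generic chaining with Bernstein's inequality gives
$$z\le C\{\gamma_2(\mathscr F,L^2(\mu))+n^{-1/2}\gamma_1(\mathscr F,L^\infty)\}.$$
Second, $\gamma_2$ is comparable to the expected Gaussian maximum. Since $\gamma_1(\mathscr F,L^\infty)\le Ck$, the first assertion follows.

Third, if $b(V)$ is the expected Rademacher maximum over $V\subset\ell^2$, then
$$\gamma_2(V,\ell^2)\le C\big\{b(V)+(b(V)\gamma_1(V,\ell^\infty))^{1/2}\big\}.$$
Let $B'(f)=n^{-1/2}\sum_{x\in N_n}\xi_xf(x)$, with independent standard normal $\xi_x$. Applying the third result conditionally on $N_n$ gives
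$$E\max B'(f)\le C(z+kn^{-1/2}).$$
Here we used that the Rademacher version of $B'$ has expected maximum at most $2z$. Indeed, it is $n^{-1/2}$ times the difference of two independent Poisson processes with intensity $n\mu/2$.

For $\psi=(f-f')^2\le4$, we have $E\exp\{n\mu(\psi)/8-N_n(\psi)/4\}\le1$. Thus
$$\eta=\max_{f,f'\in\mathscr F}\{\mu(\psi)-2N_n(\psi)/n\}$$
is nonnegative and satisfies $E\eta\le16k/n$. Given $N_n$, use the Sudakov–Fernique inequality to compare $B(f)$ with $\sqrt2B'(f)+\sqrt\eta\,\xi_f$, where the $\xi_f$ are new independent standard normals. This yields
$$g\le\sqrt2\,E\max B'(f)+6kn^{-1/2}.\qquad∎$$

From now on, $J=\lceil\log_2n\rceil$.

**LEMMA 2.6.** *For $0\le j\le J$ there is a map $A\mapsto A^*$ from $\mathscr C_0$ onto a finite class $\mathscr A\subset\mathscr C$ such that*
$$\log(2\#\mathscr A)\le Ch_j,\qquad\sup_A\mu(A\triangle A^*)\le Ch_j2^{-j}, \tag{2.9}$$
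$$E\sup_A|Z_n(A)-Z_n(A^*)|\le C\sum_{i=j}^Jh_i2^{-i/2}. \tag{2.10}$$

*Proof.* Let $\Xi_0\subset\Xi_1\subset\cdots$ be Poisson processes with intensities $2^i\mu$, independent of $N_n$. Put $A_i=[A\cap\Xi_i]$, so that $A_i\subset A_{i+1}\subset A$.

Let $\Delta(Y)$ be the number of subsets cut from a configuration $Y$ by $\mathscr C$. Each of them equals $[I]\cap Y$ for a free $I\subset Y$, namely a minimal subset with the same hull. Proposition 2.4 and Jensen's inequality give
$$E\log(2\Delta(\Xi_i))\le Ch_i. \tag{2.11}$$

Next we use double sampling. Let $\Xi_i'$ be an independent copy of $\Xi_i$, and let $Y$ be their superposition. Given $Y$, its points belong to $\Xi_i$ independently with probability $\frac12$. Differences of members of $\mathscr C$ cut at most $\Delta(Y)^2$ subsets from $Y$, and a subset of size $r$ avoids $\Xi_i$ with probability $2^{-r}$. Since $A\setminus A_i$ avoids $\Xi_i$,
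$$E\sup_A\Xi_i'(A\setminus A_i)\le2E\log_2\Delta(Y)+2\le Ch_i. \tag{2.12}$$
By Jensen's inequality, $\rho_i=\sup_A\mu(A\setminus A_i)$ then satisfies $E\rho_i\le Ch_i2^{-i}$.

There are at most $\Delta(\Xi_{i+1})$ sets $A_{i+1}\setminus A_i$, each of mass at most $\rho_i$. For $i<J$, (2.8), (2.11) and the Cauchy–Schwarz inequality give
$$E\sup_A|Z_n(A_{i+1}\setminus A_i)|\le Ch_i2^{-i/2}.$$
For the remainder, use
$$|Z_n(A\setminus A_J)|\le n^{-1/2}N_n(A\setminus A_J)+n^{1/2}\rho_J.$$
As $n\le2^J<2n$, (2.12) bounds its expected supremum by $Ch_J2^{-J/2}$.

Thus (2.9) and (2.10) hold for $A^*=A_j$ on average over $\Xi_j$. By Markov's inequality, one realization satisfies all three bounds with larger constants. ∎

**LEMMA 2.7.** *Let $\nu$ be thin and $a\ge1$. If $G=\Pi_{a\nu}-a\nu$, or if $G$ is white noise with control measure $a\nu$, then $E\|G\|\ge c\sqrt a\,|\nu|$.*

*Proof.* Put $\rho=a\nu$. Almost every point lies in the interior of some $H\in\mathscr H$ with $\rho(H)<2a$. By Lindelöf's theorem, a finite family $\mathscr O$ of such interiors has a union of $\rho$-mass at least $|\rho|/2$. The complement of the union of any subfamily belongs to $\mathscr C$.

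In the Poisson case, choose $\mathscr J\subset\mathscr O$ to maximize $\rho(\bigcup\mathscr J)-\#\mathscr J$. Then $\rho(O\setminus\bigcup\mathscr J)\le1$ for all $O\in\mathscr O$.

Suppose first that $\rho(\bigcup\mathscr J)<|\rho|/4$. Adjoin to $\mathscr J$ every $O$ for which $O\setminus\bigcup\mathscr J$ contains no Poisson point. The added region contains no Poisson point and has expected $\rho$-mass at least $|\rho|/(4e)$. Hence $2E\|G\|\ge a|\nu|/(4e)$, which suffices.

Now suppose that $\rho(\bigcup\mathscr J)\ge|\rho|/4$. In the Gaussian case we take $\mathscr J=\mathscr O$, so this always holds. For a subfamily $\mathscr J'\subset\mathscr J$, let $K_O$ be the part of $O\in\mathscr J'$ covered by no other member of $\mathscr J'$. In the Poisson case $\rho(K_O)\ge1$, by the choice of $\mathscr J$. In both cases, comparison of second and fourth moments gives
$$EG(K_O)^+\ge\tfrac14\rho(K_O)^{1/2}.$$

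Take the union of those $O\in\mathscr J'$ for which $G(K_O)>0$. Outside the sets $K_O$, the process is centred and independent of this choice. Therefore
$$\sum_{O\in\mathscr J'}\rho(K_O)^{1/2}\le\sigma:=8E\|G\|.$$
Remove the members of $\mathscr J$ one at a time, always choosing one with the smallest current $\rho(K_O)$. When $r$ members remain, the next removal loses mass at most $\min(2a,\sigma^2/r^2)$. Hence
$$\frac{a|\nu|}4\le\sum_{r\ge1}\min(2a,\sigma^2/r^2)\le2\sigma\sqrt{2a}.\qquad∎$$

*The supremum.* Let $1\le l\le n$, and let $\nu\le l\mu$ be thin. Then $N_n$ is the sum of $\Pi_{(n/l)\nu}$ and an independent Poisson process. Lemma 2.7 and Jensen's inequality give
$$E\|Z_n\|\ge cW(l)/\sqrt l. \tag{2.13}$$
In particular, $E\|Z_n\|\ge c$.

For an integer $K$, the triangle inequality gives $E\|Z_{Kn}\|\le\sqrt K\,E\|Z_n\|$. Apply Lemma 2.5 at intensity $Kn\mu$, with $K$ a large constant. For every finite $\mathscr A\subset\mathscr C$ we obtain
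$$E\max_{\mathscr A}|B(A)|\le CE\|Z_n\|+n^{-1/2}\log(2\#\mathscr A).$$
Together with (2.13), this proves $R_n\le CE\|Z_n\|$.

Conversely, Lemma 2.6 with $j=J$ and Lemma 2.5 give
$$E\|Z_n\|\le C(\Gamma_n+h_Jn^{-1/2}).$$
Let $q\ge1$ be an integer. In (2.6), use $W(2^j)\le2W(n)$ when $J-j<q$, and use (2.13) otherwise. This yields
$$h_Jn^{-1/2}\le2q^2W(n)n^{-1/2}+Cq2^{-q/2}E\|Z_n\|.$$
Since $E\|Z_n\|$ is finite, a sufficiently large constant $q$ gives $E\|Z_n\|\le CR_n$. This proves (1.5) for $p=1$.

Lemma 2.6 with $j=0$ and (2.8) give
$$E\|Z_n\|\le C\sum_{i=0}^Jh_i2^{-i/2}\le C\sum_{j:\,2^j\le n}W(2^j)2^{-j/2}.$$
With (2.13), this proves (1.6).

*The modulus.* Apply (2.8) to the differences $1_{A^*}-1_{A'^*}$ with $\mu(A\triangle A')<1/m$. Lemma 2.6 gives
$$EM(Z_n;m)\le C\Big\{(h_j/m)^{1/2}+\sum_{i=j}^Jh_i2^{-i/2}\Big\},\qquad0\le j\le J. \tag{2.14}$$

For a lower bound, let $K_m$ be the logarithm of twice the least number of open balls of radius $1/m$, centred in $\mathscr C$, that cover $\mathscr C$. Take $1\le l\le n$ and a thin $\nu\le l\mu$ with $|\nu|\ge W(l)/2$. Put
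$$Z'=n^{-1/2}(\Pi_{(n/l)\nu}-(n/l)\nu).$$
Jensen's inequality gives $EM(Z';m)\le EM(Z_n;m)$. Apply (2.8), with the measure $\nu/l$, to the centres of the balls. By Lemma 2.7,
$$c|\nu|l^{-1/2}\le E\|Z'\|\le EM(Z_n;m)+2(K_m|\nu|/l)^{1/2}+K_mn^{-1/2}.$$
It follows that
$$EM(Z_n;m)\ge cW(l)/\sqrt l\qquad\text{if }l\le n\text{ and }W(l)\ge CK_m. \tag{2.15}$$
The same argument proves (2.15) for $B$, with no upper restriction on $l$.

If $\mu$ is nonatomic, we also have
$$EM(Z_n;m)\ge W(n)/(e\sqrt n)\qquad\text{for every }m. \tag{2.16}$$
Indeed, let $\nu\le n\mu$ be thin. By Lemma 2.3, $N_n$ contains a free set $I$ with $E\#I\ge|\nu|/e$. For each $x\in I$ there is an $H\in\mathscr H$ with $H\cap[I]=\{x\}$. Remove from $[I]$ the interiors of slightly larger translates of these sets $H$. What remains belongs to $\mathscr C$. As the translations tend to zero, the removed part decreases to the $\mu$-null set $I$. Hence $M(Z_n;m)\ge\#I/\sqrt n$.

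Now assume the hypotheses of Theorem 1.3, so that $h_j\asymp2^{\alpha j}$. For $\alpha>\frac12$, (1.7) with $p=1$ follows from (2.14) with $j=0$ and from (2.16).

For $\alpha<\frac12$, put $l_0=m^{1/(1-\alpha)}$. The upper bound is (2.14) with $j=\lfloor\log_2(n\wedge l_0)\rfloor$. The covering estimate (2.9) is available for every $j$, by taking $n=2^j$ there, and gives $K_m\le Cl_0^\alpha$. Let $l$ be a sufficiently large constant multiple of $l_0$. The lower bound follows from (2.15) if $l\le n$, and from (2.16) otherwise.

*Equicontinuity.* We show that $\mathscr C$ is totally bounded and
$$\lim_{m\to\infty}\limsup_{n\to\infty}EM(Z_n;m)=0 \tag{2.17}$$
if either the series in Theorem 1.2 converges or $\mathscr C$ is pregaussian. In the first case, $\sum_i h_i2^{-i/2}<\infty$, and the assertions follow from (2.9) and (2.14).

In the pregaussian case, every $K_m$ is finite by Sudakov's inequality, and $EM(B;m)\to0$. The Gaussian version of (2.15) gives
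$$\limsup_{l\to\infty}W(l)/\sqrt l\le C\,EM(B;m)\qquad\text{for every }m.$$
Thus $W(l)=o(\sqrt l)$, which is the necessary condition in Theorem 1.2. By (2.6), $h_J=o(\sqrt n)$.

Use Lemma 2.6 with $j=J$. For large $n$, the inequality $\mu(A\triangle A')<1/(2m)$ implies $\mu(A^*\triangle A'^*)<1/m$. Lemma 2.5, applied to the corresponding differences of indicators, gives
$$EM(Z_n;2m)\le C\{EM(B;m)+h_Jn^{-1/2}\}.$$
This proves (2.17).

### Proof for the Empirical Process

Let $\|\cdot\|_*$ be either of the seminorms in (1.2). We use the standard Poissonization inequalities
$$E\|U_n\|_*\le8E\|Z_n\|_*,\qquad E\|Z_n\|_*\le2E\|U_n\|_*+\|\mu\|_*. \tag{2.18}$$

To verify them, let $\tau$ be Poisson with mean $n$, independent of the sample. With independent random signs $\varepsilon_i$, the sequence $a_r=E\|\sum_{i\le r}\varepsilon_i\delta_{X_i}\|_*$ is nondecreasing. Since $P(\tau\ge n)\ge\frac12$, symmetrization gives
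$$\sqrt n\,E\|U_n\|_*\le2a_n\le4Ea_\tau\le8\sqrt n\,E\|Z_n\|_*.$$
The sequence $b_r=E\|\sum_{i\le r}(\delta_{X_i}-\mu)\|_*$ is nondecreasing and subadditive, so $Eb_\tau\le2b_n$. The second inequality in (2.18) now follows from $E|\tau-n|\le\sqrt n$.

As $\|\mu\|=1$, Theorem 1.1 for $p=1$ follows. Relation (2.17) also passes to $U_n$. Together with total boundedness, it implies the Donsker property by the asymptotic equicontinuity criterion [8]. A Donsker class is pregaussian by definition, so Theorem 1.2 is proved.

The upper bound in Theorem 1.3 passes to $U_n$ by (2.18). For the lower bound, (2.18) gives
$$2EM(U_n;m)\ge EM(Z_n;km)-1/(km),\qquad k\in\mathbb N.$$
By (1.7) with $p=1$, we have $EM(Z_n;km)\ge c(km)^{-1/2}$. For a sufficiently large constant $k$, the subtracted term is therefore at most half of the first term. Replacing $m$ by $km$ changes the order in (1.7) only by a constant factor.

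Finally, the Hoffmann-Jørgensen inequality [16, Chap. 6] states that, for independent centred random vectors $\xi_i$,
$$E\Big\|\sum_i\xi_i\Big\|_*^p\le C_p\Big\{\Big(E\Big\|\sum_i\xi_i\Big\|_*\Big)^p+E\max_i\|\xi_i\|_*^p\Big\}.$$
It gives $E\|G\|_*^p\le C_p(E\|G\|_*+n^{-1/2})^p$ for $G=U_n$. For $G=Z_n$, the same bound follows by splitting $N_n$ into $r$ independent Poisson processes of equal intensity and letting $r\to\infty$. The term $n^{-1/2}$ is dominated by the orders already found, and Jensen's inequality supplies the lower bounds. This proves Theorems 1.1 and 1.3 for all $p$. ∎

## 3. Some Comments

*The actual dimension.* The width function distinguishes between distributions with uniform marginals, even in the plane. Let $\sigma$ be a permutation of $\{1,\ldots,k\}$, $k\ge2$, whose longest decreasing subsequence has length $r$. Divide the unit square into $k^2$ equal squares, keep those in positions $(i,\sigma(i))$, and iterate. Let $\mu$ give mass $k^{-j}$ to each square of generation $j$. Then $\mu$ has uniform marginals.

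In case (L), the largest antichain of squares of generation $j$ has $r^j$ members, and the restriction of $k^j\mu$ to it is thin. By Dilworth's theorem, these squares split into $r^j$ chains. A thin $\nu\le k^j\mu$ gives each chain mass at most $2$: at most $1$ to its lowest charged square, and at most $1$ to all squares above that one. Hence
$$r^j\le W(k^j)\le2r^j. \tag{3.1}$$
The lower layers are therefore a Donsker class exactly when $r^2<k$. For $r>1$ and $r^2\ne k$, Theorem 1.3 applies with $\alpha=\log r/\log k$. The case $r=1$ is the diagonal distribution discussed in [9].

*The classical case.* Consider (C) with $d\ge2$. Let $\mu$ have a bounded density, supported in the unit ball and bounded below on some ball. Then, with constants depending on $\mu$,
$$W(\lambda)\asymp\lambda^{(d-1)/(d+1)}. \tag{3.2}$$
For the lower bound, restrict $\lambda\mu$ to a spherical shell of thickness $c\lambda^{-2/(d+1)}$.

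For the upper bound we adapt the normal map used in entropy estimates for convex sets [5, 8]. Given a thin $\nu\le\lambda\mu$, choose measurable unit vectors $u(x)$ such that $\nu\{y:\langle y-x,u(x)\rangle\ge0\}<2$ for $\nu$-a.e. $x$. Outside a set of pairs of $\nu^2$-mass at most $4|\nu|$,
$$\langle y-x,u(x)\rangle<0,\qquad\langle x-y,u(y)\rangle<0.$$
Put $z(x)=x+2u(x)$. For such a pair,
$$|z(x)-z(y)|^2\ge|x-y|^2+4|u(x)-u(y)|^2.$$
Also $\langle z(y)-z(x),u(x)\rangle\le0$ and $\langle z(x),u(x)\rangle\ge1$, and likewise with $x,y$ interchanged. If the directions of $z(x)$ and $z(y)$ differ by at most $\varepsilon$, it follows that $|z(x)-z(y)|\le C\varepsilon$. Hence
$$|x-y|\le C\varepsilon,\qquad0<\langle x-y,u(x)\rangle\le\langle x-y,u(x)-u(y)\rangle\le C\varepsilon^2.$$
For fixed $x$, these points $y$ have $\nu$-mass at most $C\lambda\varepsilon^{d+1}$. Partition the directions into $C\varepsilon^{1-d}$ cells of diameter at most $\varepsilon$. The Cauchy–Schwarz inequality gives
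$$|\nu|\le C\varepsilon^{1-d}(1+\lambda\varepsilon^{d+1}),$$
and $\varepsilon=\lambda^{-1/(d+1)}$ proves (3.2). We recover the central limit theorem for $d=2$, its failure for $d\ge3$, and the rate $n^{-2/(d+1)}$ for $d\ge4$.

*The two sides of* (1.6). Let $d\ge2$, and let $\mu$ consist of atoms with masses $q_i$, placed on a sphere in case (C) or on an antichain in case (L). Then
$$W(\lambda)=\sum_i\min(1,\lambda q_i),\qquad E\|Z_n\|\asymp\sum_i\min(\sqrt{q_i},\sqrt n\,q_i).$$
The upper bound in (1.6) is therefore attained, up to constants, for all these distributions. For them, the series condition in Theorem 1.2 reduces to the Borisov–Durst condition $\sum_i\sqrt{q_i}<\infty$; see [8].

Taking $q_i$ proportional to $i^{-2}$ gives $W(\lambda)\asymp\sqrt\lambda$ and $R_n\asymp\log(2n)$. For lower layers under the uniform distribution on the square, a strip along the antidiagonal and the chain argument above also give $W(\lambda)\asymp\sqrt\lambda$. In that case $R_n\asymp(\log2n)^{3/4}$, by Shor [22] and Leighton and Shor [17]. Thus the order of $W$ alone cannot determine the answer at the exponent $\frac12$. This is why (1.5) contains the Gaussian term, and why Theorem 1.3 excludes that exponent.
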